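# Resonance Limits the Speedup of Decentralized Asynchronous Stochastic Gradient Tracking on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the asynchronous stochastic gradient tracking method of Kungurtsev, Morafah, Javidi and Scutari gains from $m$ agents, when agents are activated uniformly at random and messages are not delayed. For each fixed strongly connected network, we find the exact leading constant of the worst-case ergodic rate on smooth nonconvex problems as the number of iterations grows. This constant defines an asymptotic speedup $S\le m$. For doubly stochastic weights whose positive entries are bounded below, we determine $S$ up to constant factors. The speedup is linear for symmetric weights, and for uniform weights on regular digraphs of bounded degree. On the directed ring, with consensus self-weight $w$ and tracking self-weight $a$, it has order $1+m|a-1/(2-w)|$. Thus it collapses along a curve of weights: for $w=1/2$ and $a=2/3$ it tends to $2.364\ldots$ as $m\to\infty$. For the standard weights $w=a=1/2$ the speedup is linear, but it tends to $3$ if agents publish each local update one activation earlier.

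## I. Introduction

Consider $m\ge2$ agents on a directed graph who cooperate to solve

$$\min_{x\in\mathbb R^n}F(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where agent $i$ can only sample stochastic gradients of $f_i$. Fix $L,\Delta,\sigma>0$, and let $\mathcal F$ be the class of problems, in any dimension, that satisfy the following.

**Assumption I.1.**
1. Each $f_i$ has an $L$-Lipschitz gradient, and $f_i(0)-\inf f_i\le\Delta$.
2. Given the past and the identity of the sampling agent, each gradient error $\varepsilon$ has mean zero and $\mathbb E\|\varepsilon\|^2\le\sigma^2$.

Kungurtsev, Morafah, Javidi and Scutari [1] proposed an asynchronous gradient tracking method for this setting. Their ergodic rate approaches the exponent of centralized SGD, with an unspecified constant, and their experiments showed no gain from additional agents. We ask whether the rate can be strengthened to a linear speedup in $m$. The answer is delicate even with fixed doubly stochastic weights, equally fast agents and no delays.

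**Previous Works** The method is a stochastic version of ASY-SONATA [2]. Zhu et al. [3] obtained an $O(K^{-1/2})$ rate after $K$ iterations, with network-dependent constants. Asynchronous gradient-push, a different method, is asymptotically network independent on strongly convex problems [4].

Synchronous gradient tracking has linear speedup on every fixed strongly connected digraph [5], and under time-varying doubly stochastic mixing [6]. For a fixed doubly stochastic matrix, Alghunaim, Cai and Sayed [7] computed how complex eigenvalues amplify the disagreement, including on the directed ring. Similar spectral sums occur below. In [7] they affect a higher-order term, whereas here they control the leading one.

The closest work is by Wang, He, Alghunaim and Yuan [8]. For synchronous Push-Pull on periodic networks, they define the cumulative weight of a sample and an effective number of nodes. They prove matching rates, with the exact constant on a quadratic. They also obtain bounded speedup by alternating between two strongly unbalanced consensus matrices. Our definition of speedup is the random-activation analogue of theirs. Our main task is to evaluate it, since the sample weights now depend on the entire future schedule.

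These weights are relatives of the potlatch process [9] and the random average process [10], and we borrow the idea that their second moments satisfy closed equations. The descent argument follows [11]. For lower bounds on SGD itself, see [12].

**Contributions** Under uniform random activation without delays, we prove the following.

1. On every network, for small and slowly varying stepsizes, the worst-case ergodic error asymptotically equals the classical SGD bound with the variance multiplied by a factor $\kappa$ (Theorem III.1).
2. For doubly stochastic weights, a deterministic integral determines $\kappa$, up to factors depending only on the smallest positive weight (Theorem III.2). This gives linear speedup on several classes of networks (Corollary IV.1).
3. On the directed ring the speedup can stay bounded, so the rate of [1] cannot in general be improved to a linear speedup (Theorem IV.1). With standard weights, sending fresher information causes the same collapse (Theorem IV.2).

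The lower bounds concern these algorithms, not all decentralized methods. Speedup always refers to the limit $K\to\infty$ on a fixed network.

## II. Algorithm

Agent $i$ stores an iterate $x_i$, a published value $v_i$, a tracker $z_i$ and its last stochastic gradient $g_i$. Without delays, the counters of [1] matter only through the unread mass $b_i=\sum_j(\rho_{ij}-\tilde\rho_{ij})$. The method then reads as follows.

> **Algorithm 1.** Start with $x_i=v_i=b_i=0$ and $z_i=g_i$, a stochastic gradient of $f_i$ at $0$. At iteration $k$, agent $i=i^k$ executes:
>
> **(S1)** $v_i\leftarrow x_i-\gamma_kz_i$.
>
> **(S2)** $x_i\leftarrow\sum_jw_{ij}v_j$.
>
> **(S3)** Sample a gradient $g$ of $f_i$ at $x_i$ and put $h=z_i+b_i+g-g_i$. Set $z_i\leftarrow a_{ii}h$, $b_i\leftarrow0$, $g_i\leftarrow g$, and $b_j\leftarrow b_j+a_{ji}h$ for $j\ne i$.

**Algorithm 1′** executes the same steps in the order (S2), (S3), (S1). It publishes the new local step immediately, instead of at the agent's next activation.

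**Assumption II.1.**
1. The digraph is strongly connected, $W=(w_{ij})$ is row-stochastic, and $A=(a_{ij})$ is column-stochastic. Their entries are at least $\bar m>0$ when $i=j$ or $j\to i$ is an edge, and vanish otherwise.
2. Each $i^k$ is uniform on $\{1,\dots,m\}$ and independent of the past. Messages are not delayed.
3. The stepsizes are deterministic and positive, and $0\le\gamma_k-\gamma_{k+1}\le C_0\gamma_k^2$.

Item 2 is the usual model of identical Poisson clocks [13]. The analysis in [1] instead assumes that every agent is active in each window of $T$ iterations. Our lower bound survives this restriction when $T$ has order $m\log(mK)$. Item 3 covers constant stepsizes and $\gamma_k\propto(k+k_0)^{-\alpha}$ with $0<\alpha\le1$.

Write $w_i=w_{ii}$, $a_i=a_{ii}$, $D_W=\operatorname{diag}(w_i)$, $D_A=\operatorname{diag}(a_i)$, $L_W=I-W^\top$ and $L_A=I-A^\top$. The coordinate vectors are $e_i$.

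## III. Convergence

### A. Preliminaries

We first isolate the linear part of the algorithm. The *linear model* has state $(x,v,z,y)\in(\mathbb R^m)^4$ with $\mathbf1^\top y=0$. When agent $i$ is active with input $u$, put $h=y_i+u$ and execute, in the order of the algorithm under study,

$$v_i\leftarrow x_i-z_i,\qquad x_i\leftarrow(Wv)_i,\qquad (z_i,y)\leftarrow\big(a_ih,\ y+h(A-I)e_i\big).$$

Let $\bar p>0$ satisfy $L_W\bar p=0$. Put $\bar q=(I-D_W)\bar p$ for Algorithm 1 and $\bar q=0$ for Algorithm 1′, and normalize so that $\mathbf1^\top(\bar p+\bar q)=1$. Let $\chi$ be the probability vector with $A\chi=\chi$, and set $\mu=\chi^\top D_A\bar p>0$. Then $D_A\bar p-L_A\bar\beta=\mu\mathbf1$ has a solution $\bar\beta$. Define

$$X=\begin{cases}\bar p^\top(x-z)+\bar q^\top v-\bar\beta^\top y&\text{for Algorithm 1},\\ \bar p^\top v-\bar\beta^\top y&\text{for Algorithm 1}',\end{cases}$$

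and $Y=(x-X\mathbf1,v-X\mathbf1,z,y)$. The model commutes with adding a common constant to $x$ and $v$. Substitution therefore gives, for fixed linear maps $B_i$ and vectors $c_i$,

$$Y^+=B_iY+c_iu,\qquad X^+=X+\ell_i(Y)-\mu u,\tag{1}$$

where $\ell_i(Y)=\bar p_i((W-I)v)_i-\mu y_i$. Note that $\sum_i\ell_i=0$.

**Lemma III.1.** *There are network-dependent $C$ and $\rho<1$ such that $\mathbb E\|B_{i^k}\cdots B_{i^1}\|^4\le C\rho^k$.*

*Proof.* The maps are block triangular in the coordinates $y$, $z$, and $(x,v)$ modulo constants. Their diagonal blocks are, respectively, column-stochastic matrices on zero-sum vectors, coordinate projections, and row-stochastic matrices. These are nonexpansive in the $\ell^1$, $\ell^\infty$ and oscillation norms.

The word consisting of $2m$ sweeps $1,\dots,m$ strictly contracts all three blocks. Indeed, the first product is positive, the second vanishes, and the third has a positive column (that of $x_1$ for Algorithm 1, and of $v_1$ for Algorithm 1′).

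Each block of a product of $k$ maps is a sum of $O(k^2)$ products of diagonal blocks, interrupted at most twice. Its norm is thus at most $Ck^2\rho_0^{N}$, where $\rho_0<1$ and $N$ counts occurrences of the word in consecutive disjoint windows. Since $N$ is binomial with a number of trials proportional to $k$, the claim follows. ∎

Run the model with zero input. Then $Y^k\to0$, and $X^k$ is a martingale converging in $L^2$ to the common limit $X^\infty$ of the iterates. This limit is linear in the initial state. Algorithm 1 uses the initial $x,z$ only through $x-z$, so

$$X^\infty=p^\top(x-z)+q^\top v-\beta^\top y\tag{2}$$

for random vectors $p,q,\beta$, with $\mathbb Ep=\bar p$ and $\mathbb Eq=\bar q$. For Algorithm 1′ the corresponding formula is $X^\infty=p^\top v-\beta^\top y$.

In both cases, a unit input at agent $i$, applied to the zero state, produces the limit $-\omega_i$, where

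$$\omega=D_Ap-L_A\beta,\qquad\mathbb E\omega=\mu\mathbf1.$$

Thus $\omega_i$ is the eventual weight of one sample of agent $i$. Define

$$\kappa=\frac1{m\mu^2}\sum_i\mathbb E\omega_i^2\ \ge1,\qquad S=\frac m\kappa.$$

The quadratic form $Q(Y)=\operatorname{Var}X^\infty$ satisfies, by (1),

$$\frac1m\sum_i\big[Q(B_iY)+\ell_i(Y)^2\big]=Q(Y),\qquad\frac1m\sum_i\big[Q(c_i)+\mu^2\big]=\kappa\mu^2.\tag{3}$$

### B. Convergence Theory

Let $\bar x^k$ be the average of the local iterates, $\Gamma_1=\sum_{k<K}\gamma_k$ and $\Gamma_2=\sum_{k<K}\gamma_k^2$. In this subsection, constants may depend on $W,A,L,\Delta,\sigma,C_0$.

**Theorem III.1.** *Let Assumptions I.1 and II.1 hold, with $\gamma_0$ sufficiently small and $\Gamma_1\ge1$. For either algorithm,*

$$\sup_{\mathcal F}\ \mu\sum_{k<K}\gamma_k\mathbb E\|\nabla F(\bar x^k)\|^2=\Big(1+O\big(\gamma_0^{1/3}+\Gamma_1^{-1}\big)\Big)\Big(\Delta+\frac{\kappa L\sigma^2}{2}\mu^2\Gamma_2\Big).$$

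*The lower bound is attained in dimension two with identical convex $f_i$. It remains valid conditionally on every agent being active in each window of $T=\lceil m\log(mK^3)\rceil$ iterations within the horizon.*

*Proof. Step 1: reduction to the linear model.* Put

$$\bar g=\frac1m\sum_j\nabla f_j(x_j),\qquad y_i=z_i+b_i-g_i+\nabla f_i(x_i)-\bar g.$$

The algorithm preserves $\sum_i(z_i+b_i-g_i)=0$, so $\sum_iy_i=0$. Let $d^k$ be the change in the active agent's true gradient, and $\varepsilon^k$ its new gradient error.

Apply the linear model coordinatewise to $(x^k,v^k,\gamma_kz^k,\gamma_ky^k)$, with input $\gamma_k(\bar g^k+d^k+\varepsilon^k)$. Then add $\gamma_k(e_{i^k}-\mathbf1/m)d^k$ to the last block, and multiply the last two blocks by $\gamma_{k+1}/\gamma_k$. The result is exactly the next scaled state.

Let $X^k,Y^k$ be the coordinates of the scaled state, and put $G^k=\nabla F(X^k)$. Smoothness gives $\|d^k\|+\|\bar g^k-G^k\|\le C\|Y^k\|$. Hence

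$$\begin{aligned}Y^{k+1}&=B_{i^k}Y^k+\gamma_kc_{i^k}(\varepsilon^k+G^k)+R_1^k,\\X^{k+1}&=X^k-\mu\gamma_kG^k+N^k+R_2^k,\end{aligned}\tag{4}$$

where $N^k=\ell_{i^k}(Y^k)-\mu\gamma_k\varepsilon^k$ is a martingale difference, and $R^k=(R_1^k,R_2^k)$ satisfies

$$\|R^k\|\le C\gamma_k\big(\|Y^k\|+\gamma_k\|G^k\|+\gamma_k\|\varepsilon^k\|\big).\tag{5}$$

The terms added at iteration $j$ are independent of later activations. Lemma III.1 and Minkowski's inequality give, for the $L^\nu$ norms with $\nu\in\{2,4\}$,

$$\|Y^k\|_\nu\le C\rho^k\|Y^0\|_\nu+C\sum_{j<k}\rho^{k-j}\gamma_j\big(\|G^j\|_\nu+\|\varepsilon^j\|_\nu\big).\tag{6}$$

Here the terms $\gamma_j\|Y^j\|_\nu$ were absorbed by Gronwall's inequality, enlarging $\rho<1$.

Put $\mathcal G=\sum_{k<K}\gamma_k\mathbb E\|G^k\|^2$ and $\Xi=1+\Gamma_2+\mathcal G$. Since $\|\nabla f_i(0)\|^2\le2L\Delta$, we have $\|X^0\|_2+\|Y^0\|_2\le C\gamma_0$. By (5) and (6),

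$$\sum_{k<K}\mathbb E\|Y^k\|^2\le C\Xi,\qquad\mathbb E\|Y^K\|^2+\sum_{k<K}\mathbb E\big[\|R^k\|^2+\gamma_k^2\|G^k\|^2\big]\le C\gamma_0\Xi.\tag{7}$$

*Step 2: upper bound.* Extend $Q$ by summing over coordinates. By (3),

$$\mathbb E\big[Q(B_{i^k}Y^k+\gamma_kc_{i^k}\varepsilon^k)+\|N^k\|^2\big]\le\mathbb EQ(Y^k)+\kappa\mu^2\sigma^2\gamma_k^2,$$

with equality if $\|\varepsilon^k\|\equiv\sigma$. By (7) and Cauchy–Schwarz, replacing the first term by $Q(Y^{k+1})$ costs $O(\sqrt{\gamma_0}\,\Xi)$ in total. Telescoping gives

$$\sum_{k<K}\mathbb E\|N^k\|^2\le\kappa\mu^2\sigma^2\Gamma_2+O(\sqrt{\gamma_0}\,\Xi).$$

Likewise, (5) and (7) give $\sum_k\mathbb E|\langle G^k,R_2^k\rangle|=O(\sqrt{\gamma_0}\,\Xi)$. The descent lemma applied to (4) now yields

$$\mu\mathcal G\le\mathbb EF(X^0)-\mathbb EF(X^K)+\tfrac12\kappa L\sigma^2\mu^2\Gamma_2+O(\sqrt{\gamma_0}\,\Xi).\tag{8}$$

The first difference is at most $\Delta+O(\gamma_0)$. Replacing $G^k$ by $\nabla F(\bar x^k)$ in $\mathcal G$ costs another $O(\sqrt{\gamma_0}\,\Xi)$. Absorbing the multiple of $\mathcal G$ proves the upper bound.

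*Step 3: the noise term is attained.* Take $f_i(x)=Lx^2/2$ on $\mathbb R$, with independent errors $\pm\sigma$. Then (8) holds with equality.

Let $x_*=\max_{k\le K}\|X^k\|_4$. Since $\gamma_j\le(1-C_0\gamma_0)^{j-k}\gamma_k$ for $j\le k$, (6) gives $\|Y^k\|_4\le C\gamma_k(1+x_*)$. Unroll the second line of (4), using

$$\sum_{j<k}\gamma_j\prod_{j<l<k}(1-\mu L\gamma_l)\le\frac1{\mu L}.$$

Burkholder's inequality gives $x_*\le C\sqrt{\gamma_0}(1+x_*)$, so $x_*=O(\sqrt{\gamma_0})$. The boundary terms in (8) are therefore $O(\gamma_0)$. This problem contributes $\frac12\kappa L\sigma^2\mu^2\Gamma_2+O(\sqrt{\gamma_0}(1+\Gamma_2))$.

*Step 4: the term $\Delta$ is attained.* First run the algorithm without noise on $f_i(x)=-x$. Equations (4)–(6) still apply, and $\|Y^k\|_2\le C\gamma_k$. By Doob's inequality,

$$\Big\|\max_{i,\,k\le K}\Big|x_i^k-\mu\sum_{j<k}\gamma_j\Big|\Big\|_2\le C(\sqrt{\Gamma_2}+\Gamma_2)\le C\sqrt{\gamma_0}\,\Gamma_1.$$

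With probability $1-O(\gamma_0^{1/3})$, all iterates thus stay below $\Lambda=\mu\Gamma_1(1+\gamma_0^{1/3})$.

Define $s>0$ by $s^2(\Lambda+1/(2L))=\Delta$. Let $f'=-s$ on $(-\infty,s\Lambda]$, and let $f'$ then rise with slope $L$ to zero and stay there. Then $f(0)-\inf f=\Delta$. On the preceding event, the run on $f$ is $s$ times the linear run. It therefore contributes at least

$$\mu\Gamma_1s^2\big(1-O(\gamma_0^{1/3})\big)=\Delta\big(1-O(\gamma_0^{1/3}+\Gamma_1^{-1})\big).$$

Placing the problems of Steps 3 and 4 in separate coordinates proves the lower bound.

Finally, the window condition fails with probability at most $Kme^{-T/m}\le K^{-2}$. The gradients of our example have bounded fourth moments. Discarding the failure event thus costs at most $C\Gamma_1/K\le C\gamma_0$. ∎

**Corollary III.1.** *Optimizing over all constant stepsizes,*

$$\lim_{K\to\infty}\sqrt K\ \inf_{\gamma>0}\ \sup_{\mathcal F}\ \frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar x^k)\|^2=\sigma\sqrt{2\kappa L\Delta}.$$

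*Proof.* The choice $\mu\gamma=\sqrt{2\Delta/(\kappa L\sigma^2K)}$ gives the upper bound. Conversely, suppose that stepsizes $\gamma(K)$ make the error tend to zero.

In the problem of Step 3, with probability $1/m$ the same agent $i$ is active at iterations $k$ and $k+1$. Then $\varepsilon^k$ enters $\bar x^{k+2}$ with coefficient $-\gamma w_ia_i/m$. This forces $\gamma\to0$. If $K\gamma$ stayed bounded along a subsequence, Step 4, applied to a longer horizon with bounded $\Gamma_1\ge1$, would keep the error away from zero. Hence $K\gamma\to\infty$.

By Theorem III.1, the error is $(1+o(1))\big(\Delta/(\mu\gamma K)+\kappa L\sigma^2\mu\gamma/2\big)$. The arithmetic–geometric mean inequality completes the proof. ∎

If each agent works at unit rate, then $K=mt$ iterations take expected time $t$, and the error is asymptotic to $\sigma\sqrt{2L\Delta/(St)}$. Single-agent SGD corresponds to $S=1$. This justifies calling $S$ the speedup.

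### C. Doubly Stochastic Weights

From now on $W$ and $A$ are doubly stochastic, and **all constants, including those in $\asymp$ and $O(\cdot)$, depend only on $\bar m$**. We consider Algorithm 1 until Theorem IV.2.

For $\zeta=\mathrm i\theta\ne0$, define

$$J=((\zeta+2)I-D_W)^{-1},\quad U=(\zeta I+L_A)^{-1}L_A,\quad V=(\zeta J^{-1}+L_W)^{-1}L_W.$$

For a possibly random matrix or vector function $\Psi$, put

$$\|\Psi\|_*^2=\frac1{2\pi m}\int_{\mathbb R}\mathbb E\|\Psi(\mathrm i\theta)\|_F^2\,d\theta.$$

Rescale $Z=(p,q,\omega)$ so that $\mathbb Ep_i=1$. This leaves $\kappa$ unchanged and makes $\mu=\frac1m\sum_ia_i\in[\bar m,1]$. The vector $r=q-(I-D_W)p$ has mean zero. A tilde means that all coordinates belonging to agent $i$ are multiplied by one random sign, independently across agents and of $Z$.

**Lemma III.2.** *We have $(\kappa-1)\mu^2=\|\Omega\|_*^2$, where*

$$\Omega=(I-U)D_AP-U\tilde\omega,\qquad P=J\tilde r-V(\tilde p+J\tilde r).\tag{9}$$

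*Proof.* Condition on the first activation $i$, and apply (2) to the state after it. Expressing that state through the initial one changes the coefficients as follows: $p$ gains $r_ie_i$, $p+q$ gains $-p_iL_We_i$, and $\beta$ gains $\omega_ie_i$. Therefore

$$Z\overset d=Z+M\Pi_iZ,\qquad M(p,q,\omega)=(r,\ -r-L_Wp,\ D_Ar-L_A\omega),\tag{10}$$

where $\Pi_i$ retains agent $i$'s coordinates, and $i$ is uniform and independent of $Z$. Taking moments gives $M\mathbb EZ=0$ and

$$M\Sigma+\Sigma M^\top+M\mathcal DM^\top=0,\qquad\Sigma=\operatorname{Cov}Z,\quad\mathcal D=\mathbb E\tilde Z\tilde Z^\top.\tag{11}$$

Both $Z-\mathbb EZ$ and the range of $M$ lie in the subspace

$$\mathbf1^\top(p+q)=\mathbf1^\top(\omega-D_Ap)=0.$$

In the coordinates $(p,q)$ and $\omega-D_Ap$, the map $M$ is block triangular. Its diagonal blocks are transposed generators of irreducible Markov chains, so $e^{tM}$ decays on this subspace. Hence

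$$\Sigma=\int_0^\infty e^{tM}M\mathcal DM^\top e^{tM^\top}dt.\tag{12}$$

By Parseval's identity, $\frac1m\sum_i\operatorname{Var}\omega_i=\|\Omega\|_*^2$, where $(P,P',\Omega)=(\zeta I-M)^{-1}M\tilde Z$. Written out, this system is

$$P+P'=J^{-1}P-\tilde r,\quad\zeta(P+P')=-L_W(P+\tilde p),\quad\zeta\Omega=\zeta D_AP-L_A(\Omega+\tilde\omega).$$

Solving it, with $\zeta(\zeta J^{-1}+L_W)^{-1}=(I-V)J$, gives (9). ∎

**Lemma III.3.** *For every $i$,*

$$\frac1{2\pi}\int\|Ue_i\|^2d\theta\le1-\bar m,\qquad\frac1{2\pi}\int VV^*d\theta\preceq CI,\qquad\operatorname{Cov}(p,q)\preceq CI.$$

*Proof.* The matrix $I-L_A/(1-\bar m)$ is doubly stochastic, hence a Euclidean contraction. Equivalently,

$$\|L_Af\|^2\le2(1-\bar m)\operatorname{Re}\langle f,L_Af\rangle.\tag{13}$$

Integrating (13) along $f=e^{-tL_A}e_i$ and using Parseval's identity proves the first bound.

Let $M_0$ be the $(p,q)$ block of $M$, and put $\eta_i=1-w_i$ and $\tau=\bar m/2$. For $f=(x,v)$, the vector $\dot f=M_0^\top f$ has entries

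$$\dot x_i=\sum_{j\ne i}w_{ij}(v_j-x_i),\qquad\dot v_i=x_i-v_i.$$

Define $\Theta$ by $f^\top\Theta f=\sum_i[x_i^2+\eta_iv_i^2+\tau(x_i-v_i)^2]$, so that $0\preceq\Theta\preceq2I$. Double stochasticity gives

$$-2f^\top\Theta\dot f=\sum_i\Big[\sum_{j\ne i}w_{ij}(v_j-x_i)^2+\eta_i\dot v_i^2+\tau\big((\dot x_i-\dot v_i)^2-\dot x_i^2+\dot v_i^2\big)\Big].$$

The inner sum is at least $\dot x_i^2/\eta_i\ge(1+2\tau)\dot x_i^2$. Consequently,

$$M_0(\Theta+\tau I)M_0^\top\preceq-(M_0\Theta+\Theta M_0^\top).$$

The monotone map $\Phi(E)=\int_0^\infty e^{tM_0}M_0EM_0^\top e^{tM_0^\top}dt$ thus satisfies $\Phi(\Theta+\tau I)\preceq\Theta$, and in particular $\Phi(I)\preceq(2/\tau)I$. The $p$-component of $(\zeta I-M_0)^{-1}M_0(f,(I-D_W)f)$ is $-Vf$. The second bound follows by Parseval's identity.

Let $\mathcal D_0$ be the $(p,q)$ block of $\mathcal D$, and let $s$ be minimal with $\mathcal D_0\preceq s(\Theta+\tau I)$. By (12), $\operatorname{Cov}(p,q)=\Phi(\mathcal D_0)\preceq s\Theta$. Taking each agent's $2\times2$ block and adding the contribution of its mean $(1,\eta_i)$ gives $\mathcal D_0\preceq s\Theta+2I$. Minimality forces $s\le2/\tau$. ∎

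**Theorem III.2.** *For Algorithm 1 under Assumption II.1, with doubly stochastic $W$ and $A$,*

$$S\asymp\frac m{1+H},\qquad H=\|UD_AV\|_*^2.$$

*Proof.* Because of the random signs, column $i$ of a deterministic factor in (9) is weighted by the second moment of agent $i$'s input. Also, $J$ is diagonal with $|J_{ii}|\le1/|\zeta+1|$. Lemma III.3 therefore gives

$$\Omega=UD_AV(\tilde p+J\tilde r)-U\tilde\omega+\mathcal R,\qquad\|\mathcal R\|_*\le C,\tag{14}$$

where $\mathcal R=(I-U)D_AJ\tilde r-D_AV(\tilde p+J\tilde r)$.

The variable $p_i+J_{ii}r_i$ has mean one and bounded second moment. So the first term in (14) has norm between $\sqrt H$ and $C\sqrt H$. The second has norm at most $\sqrt{1-\bar m}\,\mu\sqrt\kappa$. Lemma III.2 and the triangle inequality yield

$$\sqrt H\le2\mu\sqrt\kappa+C,\qquad\big(1-\sqrt{1-\bar m}\big)\mu\sqrt\kappa\le C(1+\sqrt H).$$

Hence $\kappa\asymp1+H$. ∎

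The tracking response $U$ and the consensus response $V$ each have bounded norm, however slowly the network mixes. Only their product can be large. We call this a resonance.

## IV. Examples

Assumption II.1 and double stochasticity remain in force.

**Graph Connectivity** Good connectivity suffices for linear speedup, but it is not necessary.

**Corollary IV.1.** *Algorithm 1 has the following properties.*
1. *If $W$ or $A$ is symmetric, then $S\asymp m$.*
2. *If $W=A$ has constant diagonal, then $S\asymp m$.*
3. *In general $S\ge m/(C(1+\bar R))$, where $\bar R=m^{-2}\sum_{i<j}R_{ij}$ and $R_{ij}$ is the effective resistance for the conductances $(a_{ij}+a_{ji})/2$. In particular, $S\ge1/C$.*

*Proof.* Lemma III.3 gives $\|U\|_*,\|V\|_*\le C$.

(1) If $A$ is symmetric, then $U$ has operator norm at most one, so $H\le C$. If $W$ is symmetric, put $E=\zeta J^{-1}+L_W$. Then $|\operatorname{Im}\langle f,Ef\rangle|\ge|\theta|\|f\|^2$, so $\|E^{-1}\|\le1/|\theta|$. From $V=E^{-1}L_W=I-\zeta E^{-1}J^{-1}$ we get $\|V\|\le\min\{2/|\theta|,3+|\theta|\}\le4$. Again $H\le C$.

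(2) If the diagonal equals $w$, the resolvent identity gives $U-V=(\zeta+1-w)(I-U)V$. Thus $UV=V-(U-V)/(\zeta+1-w)$. Since $1-w\ge\bar m$, we have $H\le C$.

(3) Let $\mathcal L=(L_A+L_A^\top)/2$. For $f\perp\mathbf1$ and $y=(\zeta I+L_A)^{-1}f$, we have $\langle y,\mathcal Ly\rangle=\operatorname{Re}\langle y,f\rangle$. By Cauchy–Schwarz, $\langle y,\mathcal Ly\rangle\le\langle f,\mathcal L^+f\rangle$, where $\mathcal L^+$ is the pseudoinverse. Together with (13) and $U\mathbf1=0$, this gives $U^*U\preceq2\mathcal L^+$. Lemma III.3 now yields $H\le C\operatorname{tr}\mathcal L^+/m=C\bar R$. Finally, $R_{ij}\le2m/\bar m$. ∎

**Scalability on the Directed Ring** Let $w_{ii}=w$, $w_{i,i-1}=1-w$, $a_{ii}=a$ and $a_{i,i-1}=1-a$, with indices modulo $m$. This network shows that the bound $S\ge1/C$ is sharp.

**Theorem IV.1.** *On the directed ring, Algorithm 1 has*

$$S\asymp1+m\Big|a-\frac1{2-w}\Big|.$$

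*For $w=1/2$ and $a=2/3$,*

$$\lim_{m\to\infty}S=\frac{280}{105+6\sqrt5}=2.364\ldots$$

*Proof. Step 1: the order.* Put $\eta=1-w$, $c=2-w$ and $\delta=1/c-a$. On the Fourier mode $\varphi\in(2\pi/m)\mathbb Z\cap(-\pi,\pi]$,

$$U=\frac\alpha{\zeta+\alpha},\qquad V=\frac\lambda{\zeta^2+c\zeta+\lambda},$$

where $\alpha=(1-a)(1-e^{\mathrm i\varphi})$ and $\lambda=\eta(1-e^{\mathrm i\varphi})$. Both vanish at $\varphi=0$. Elsewhere,

$$|U|\le|\alpha|/\operatorname{Re}\alpha\le C/|\varphi|.\tag{15}$$

Fix a small $\varphi_0$ depending on $\bar m$. By (15), the modes with $|\varphi|\ge\varphi_0$ contribute $O(1)$ to $H$. For the others, factor

$$\zeta^2+c\zeta+\lambda=(\zeta+\xi)(\zeta+c-\xi),\qquad\xi=\lambda/c+\lambda^2/c^3+O(|\varphi|^3).$$

Then $V$ differs from $\lambda/((c-2\xi)(\zeta+\xi))$ by a uniformly bounded function. Integrating the resulting product of two Cauchy kernels gives $\sqrt H=\sqrt{H_0}+O(1)$, where

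$$H_0=\frac{a^2}m\sum_{0<|\varphi|<\varphi_0}\Big|\frac{\alpha\lambda}{c-2\xi}\Big|^2\frac{\operatorname{Re}\alpha+\operatorname{Re}\xi}{2\operatorname{Re}\alpha\,\operatorname{Re}\xi\,|\alpha+\bar\xi|^2}.\tag{16}$$

Up to errors $O(|\varphi|^3)$,

$$\alpha=-\mathrm i(1-a)\varphi+\frac{1-a}2\varphi^2,\qquad\xi=-\mathrm i\frac\eta c\varphi+\frac{\eta(1+\eta^2)}{2c^3}\varphi^2.\tag{17}$$

Since $1-a-\eta/c=\delta$, we have $|\alpha+\bar\xi|^2\asymp\varphi^2(\varphi^2+\delta^2)$. The summand in (16) thus has order $1/(\varphi^2+\delta^2)$, and

$$1+H\asymp1+m\sum_{1\le j\le m/2}\frac1{j^2+m^2\delta^2}\asymp\frac m{1+m|\delta|}.$$

Theorem III.2 proves the first claim.

*Step 2: reduction of the limit to one moment.* Now let $w=1/2$ and $a=2/3$. Both velocities in (17) equal $1/3$, and the coefficients of $\varphi^2$ are $1/6$ and $5/54$. The summand in (16) is $\frac{54}{35}\varphi^{-2}+O(|\varphi|^{-1})$. Since $\sum\varphi^{-2}\sim m^2/12$, we get $H\sim9a^2m/70$.

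By rotation invariance, single-agent moments do not depend on the agent. Put $\nu=\mathbb E(p_1+r_1/c)^2$. In the first term of (14), replacing $J$ by $1/c$ costs $O(1)$ in norm. Indeed, $|J-1/c|\le|\zeta|$, and $\zeta U=\alpha(1-U)$ is bounded by (15). After this replacement, the term has squared norm $\nu H$.

The second term of (14) has squared norm $(1-a)(1-1/m)\mathbb E\omega_1^2$, because $|\alpha|^2=2(1-a)\operatorname{Re}\alpha$. By (15) and Lemma III.3, the inner product of the two terms is bounded in absolute value by

$$\frac{C\sqrt{\mathbb E\omega_1^2}}m\sum_{\varphi\ne0}\frac1{|\varphi|}=O(\sqrt m\log m).$$

Lemma III.2 therefore gives $a\,\mathbb E\omega_1^2=\nu H+o(m)$. Since $\mu=a$,

$$\kappa/m=27\nu/140+o(1).\tag{18}$$

*Step 3: the moment.* Put $s=\mathbb Er_1^2$ and $t=\mathbb Ep_1^2-s/2$. Invariance of $\mathbb Ep_1^2$ in (10) gives $\mathbb Ep_1r_1=-s/2$.

In the coordinates $(p,r)$, the map $M_0$ acts on mode $\varphi\ne0$ as $\left(\begin{smallmatrix}0&1\\-\lambda&-c\end{smallmatrix}\right)$. Substitution shows that the unique solution of (11) on this mode is

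$$\Sigma_{pp}=\frac s2+\psi,\qquad\Sigma_{pr}=-\frac s2+\frac{\mathrm i\psi\operatorname{Im}\lambda}c,\qquad\Sigma_{rr}=\frac{cs}2+\psi\operatorname{Re}\lambda,$$

where

$$\psi=\frac{c\eta t}{c^2-\eta(1+\cos\varphi)}=\frac{3t}{7-2\cos\varphi}.$$

Single-agent variances are averages over all modes, and the zero mode contributes $O(1/m)$ by Lemma III.3. The averages of $\psi$ and $\psi\operatorname{Re}\lambda$ over the circle are $t/\sqrt5$ and $(3-\sqrt5)t/4$. Hence

$$t=1+t/\sqrt5+o(1),\qquad s=(3-\sqrt5)t+o(1).$$

It follows that $s\to(5-\sqrt5)/2$ and $\mathbb Ep_1^2\to5/2$. Thus $\nu=\mathbb Ep_1^2-2s/9\to(35+2\sqrt5)/18$. Substituting in (18) completes the proof. ∎

The expansions (17) have a simple reading. Tracking mass travels around the ring at speed $1-a$. Model information travels at speed $(1-w)/(2-w)$, because it waits one extra activation in each agent before being published. The speedup collapses when these speeds agree.

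**Order of the Steps** For $a=w$, that extra wait keeps the two speeds apart, and Algorithm 1 has linear speedup. Algorithm 1′ removes the wait.

**Theorem IV.2.** *On the directed ring with $a=w$, put $s=(1-w)(1-1/m)$. Algorithm 1′ has*

$$\kappa=\frac1{1-s}+\frac{s(m+1)}{6(1-s)^2}+\frac{s(2-s)}{2(1-s)^3}.$$

*Thus $S\to6w^2/(1-w)$ as $m\to\infty$. For $w=1/2$ the limit is $3$.*

*Proof.* Scale $p$ and $\omega$ so that their entries all have mean one. Conditioning on the first activation gives (10) for $Z=(p,\omega)$, now with

$$M(p,\omega)=(-L_Ap,\ -L_Ap-L_A\omega).$$

As in Lemma III.2, the single-agent covariances of $(p,\omega)$ are the inner products of

$$P=-U\tilde p,\qquad\Omega=-(U-U^2)\tilde p-U\tilde\omega.$$

On a nonzero mode, $U$ and $U^2$ are the Laplace transforms of $\alpha e^{-\alpha t}$ and $\alpha^2te^{-\alpha t}$. With $\eta=1-w$, these functions have squared $L^2$ norms $\eta$ and $\eta/(1-\cos\varphi)$, and their inner product has real part $\eta/2$. Using $\sum_{\varphi\ne0}(1-\cos\varphi)^{-1}=(m^2-1)/6$, we obtain

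$$\|U\|_*^2=s,\qquad\langle U-U^2,U\rangle_*=\frac s2,\qquad\|U-U^2\|_*^2=\frac{s(m+1)}6.$$

Therefore

$$\begin{aligned}\mathbb Ep_1^2&=1+s\,\mathbb Ep_1^2,\\ \mathbb Ep_1\omega_1&=1+\tfrac s2\mathbb Ep_1^2+s\,\mathbb Ep_1\omega_1,\\ \kappa&=1+\tfrac{s(m+1)}6\mathbb Ep_1^2+s\,\mathbb Ep_1\omega_1+s\kappa.\end{aligned}$$

Solving these equations in order gives the formula. ∎

## V. Conclusion

Under uniform random activation without delays, the method of [1] has asymptotically the worst-case ergodic rate of SGD with variance $\kappa\sigma^2$. For doubly stochastic weights bounded below on their support, Theorem III.2 gives a necessary and sufficient condition for linear speedup. Symmetric weights always meet it. A directed ring can fail it completely, although synchronous Push-Pull has linear speedup with the same weights. Message delays, unequal activation rates, and the number of iterations needed to reach the asymptotic regime are not treated here.
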